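\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin\triangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}\ }

\begin{document}
\title{Overlap matrices and suprema of set-indexed sums\\ with log-convex tails}
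\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how heavy the tails of independent, identically distributed symmetric weights can be before the pairwise overlaps of a set family stop determining the order of its expected maximal weight. Among integrable laws with log-convex tails, the overlap matrix determines this order exactly when $\Pp(|Y|>Ku)\le\Pp(|Y|>u)/u$ for some $K$ and all large $u$. The lognormal tail is the borderline case. For set orbits, and under a doubling condition satisfied by Weibull laws, we also give an explicit formula: the Gaussian entropy integral is supplemented by a sum involving the ranks of the entrywise powers of the overlap matrix.
\end{abstract}

\section{Introduction and the rank formula}\label{sec:intro}

Let $\cA=(A_t)_{t\in T}$ be a finite family of subsets of a finite set $I$, and let $(Y_i)_{i\in I}$ be independent copies of a symmetric integrable variable $Y$. Put
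\[
 S_Y(\cA)=\E\max_{t\in T}\sum_{i\in A_t}Y_i,
 \qquad
 O_\cA=\bigl(|A_s\cap A_t|\bigr)_{s,t\in T}.
\]
We call $O_\cA$ the overlap matrix. If $\cA$ is the orbit of a set $A$ under a group of coordinate permutations, the process is stationary, and the distribution of the overlaps is recorded by the overlap profile
\[
 \cL_A(s)=-\log\Bigl(\frac1{|\cA|}\sum_{B\in\cA}e^{-s|A\sd B|}\Bigr).
\]
Bednorz, Martynek and Meller \cite{stationary} showed that, for every law with log-concave tails, $S_Y(\cA)$ is comparable to an integral of this profile. The sets enter their formula only through pairwise overlaps.

The question is whether overlaps still suffice when the tails are heavier than exponential. A maximizing set then collects a few exceptionally large coordinates. Its ability to do so depends on which tuples of points lie in a common member of $\cA$, and this is not visible in any evident way from pairs of sets. We show that the overlap matrix nevertheless retains enough of this information, down to lognormal tails and no further.

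\subsection{Background and scope}

For Gaussian coordinates, $O_\cA$ is the covariance matrix, and the majorizing-measure theorem describes the supremum \cite{book}. Bernoulli processes were characterized by Bednorz and Lata\l a \cite{bernoulli}, and arbitrary log-concave tails by Hu, Wang and Wu \cite{HWW}; see also \cite{invariant}. For indicator vectors, these results make the order of $S_Y(\cA)$ a monotone function of the distances $|A_s\sd A_t|$.

Less is known for heavier tails. The theory of Lata\l a and Tkocz \cite{LT} requires moments to grow at most linearly. Bogucki \cite{bogucki} gave two-sided bounds for Weibull processes with arbitrary index sets, in terms of chaining functionals of randomly permuted and reweighted copies of the set. Hu and Wang \cite{HW} showed that convex-hull bounds fail for these processes. The decomposition theorems of \cite{BM,book} split a process into a chaining part and a positive part, and Park and Pham \cite{PP} describe positive parts by small covers. None of these descriptions is in terms of $O_\cA$. Example~\ref{ex:graphs} shows that the metric principle really fails: two orbits whose distances agree up to a factor $1+o(1)$ can have Weibull suprema of different orders.

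Our starting point is a decomposition of the kind just mentioned. The new work concerns its positive part, which we control by linear algebra. The borrowed tools are credited where they are used.

\subsection{The main results}

Write $F_Y(u)=\Pp(|Y|>u)$. A symmetric variable $Y$ has \emph{log-convex tails} if $N=-\log F_Y$ is a concave increasing bijection of $[0,\infty)$. Then $g=N^{-1}$ is convex, and $|Y|$ has the law of $g(E)$ for a mean-one exponential $E$. The symbols $\lesssim$ and $\asymp$ hide constants that are universal unless a subscript or the text says otherwise. Logarithms are natural, and $\N$ includes $0$.

For the orbit $\cA$ of a nonempty set, define
\[
 r_0=1,\qquad r_k=\rank\bigl(|B\cap C|^k\bigr)_{B,C\in\cA}\quad(k\ge1).
\]
Let $h$ be the least concave majorant of $k\mapsto\log r_k$, and put $\ell_k=h(k)-h(k-1)$.

\begin{theorem}[Rank formula]\label{thm:rank}
Let $Y$ have log-convex tails, with $g(1)=1$ and $g(2x)\le\kappa g(x)$ for all $x\ge0$. For the orbit $\cA$ of any nonempty set $A$,
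\begin{equation}\label{eq:rank}
 S_Y(\cA)\asymp_\kappa\int_0^\infty\cL_A(u^{-2})\,du+\sum_{k\ge1}g(\ell_k).
\end{equation}
In particular, if $F_Y(u)=\exp(-u^\alpha)$ with $0<\alpha<1$, then
\begin{equation}\label{eq:weibull}
 S_Y(\cA)\asymp_\alpha\int_0^\infty\cL_A(u^{-2})\,du
 +\sum_{k\ge1}\Bigl(\frac{\log r_k}{k}\Bigr)^{1/\alpha}.
\end{equation}
\end{theorem}

The integral is the Gaussian contribution. The sum accounts for the large coordinates, with $g(\ell_k)$ playing the role of the $k$th largest one. The sequence $(r_k)$ is the Hilbert function of the orbit. For an abelian group, $r_k$ is the size of the $k$-fold sumset of the spectrum of the overlap function (Section~\ref{sec:examples}).

The next result needs neither a group nor doubling. We write $O\preceq O'$ if $O'-O$ is positive semidefinite. The two families being compared share their index set, but their coordinate sets may differ.

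\begin{theorem}[Covariance comparison]\label{thm:compare}
Let $\beta>2$. Let $Z$ have log-convex tails and finite variance, and let $Y$ be symmetric with
\[
 F_Y(u)\le u^{-\beta}F_Z(u)\qquad\text{for all large }u.
\]
There is a constant $C$, depending only on $\beta$ and the two laws, such that
\[
 O_\cA\preceq O_{\cA'}\quad\Longrightarrow\quad S_Y(\cA)\le C\,S_Z(\cA').
\]
The assertion is false for every $\beta\in(0,2)$, even for orbits with $O_\cA=O_{\cA'}$.
\end{theorem}

Thus passing to another family with the same overlaps costs at most a polynomial factor in the tail. Some laws absorb such a factor by a dilation, and these are exactly the laws we are looking for.

\begin{theorem}[Lognormal threshold]\label{thm:threshold}
For an integrable $Y$ with log-convex tails, the following are equivalent.
\begin{enumerate}
\item[(i)] There is $C$ such that $S_Y(\cA)\le C S_Y(\cA')$ whenever $O_\cA\preceq O_{\cA'}$.
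\item[(ii)] There is $C$ such that $S_Y(\cA)\le C S_Y(\cA')$ whenever $\cA,\cA'$ are the orbits of sets $A,A'$ under two actions of a finite abelian group, and $|A\cap\sigma A|=|A'\cap\sigma A'|$ for every group element $\sigma$.
\item[(iii)] There is $K$ such that $F_Y(Ku)\le F_Y(u)/u$ for all large $u$.
\end{enumerate}
\end{theorem}

Condition (iii) holds for Weibull laws and fails for power tails. If $N(u)=(\log u)^s$ for large $u$, it holds exactly when $s\ge2$. Changing a law on a bounded interval affects only the constants, by \eqref{eq:contraction} below. The theorem therefore covers the symmetrized lognormal law, whose function $N$ becomes concave when an initial piece is replaced by its chord. This law satisfies (iii).

We do not decide the endpoint $\beta=2$ of Theorem~\ref{thm:compare}, and we do not classify laws whose tails oscillate between the log-concave and log-convex regimes.

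Section~\ref{sec:reduction} isolates the large coordinates. Section~\ref{sec:rank} counts them by ranks, and Section~\ref{sec:transfer} transports them from one family to another. Section~\ref{sec:sharp} proves the converse statements, and Section~\ref{sec:examples} contains examples.

\section{Reduction to the large coordinates}\label{sec:reduction}

Write $a_t=\one_{A_t}$. The symbols $S_\eps$ and $S_G$ refer to random signs and standard Gaussian coordinates. For symmetric integrable $X,X'$, the contraction principle and Jensen's inequality give
\begin{equation}\label{eq:contraction}
 S_X\le u_0S_\eps+S_{X'}\ \text{ if }F_X\le F_{X'}\text{ on }[u_0,\infty),
 \qquad
 \E|X|\,S_\eps\le S_X.
\end{equation}
For the first bound, split $X$ according to whether $|X|\le u_0$. If $Z$ has log-convex tails, then $N(u)\le N(1)u$ for $u\ge1$. Hence the Gaussian and symmetric exponential suprema are at most $CS_Z$, where $C$ depends only on $N(1)$.

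\subsection{The imported chaining theorem}

A \emph{localization of cost $\gamma$} for $\cA$ consists of the following data:
\begin{itemize}
\item sets $\{t_0\}=T_0\subset T_1\subset\cdots\subset T$ with $|T_n|\le2^{2^n}$, and an integer $j_*\ge0$;
\item for each $t$, a nonincreasing sequence $(n_j(t))_{j\ge0}$ in $\N$ that vanishes for $j\ge j_*$, and points $\pi_jt\in T_{n_j(t)}$.
\end{itemize}
With $D_j(t)=A_t\sd A_{\pi_jt}$, we require
\begin{equation}\label{eq:cost}
 \sum_{0\le j<j_*}2^{j+n_j(t)}+\sum_{j\ge0}2^{-j}|D_j(t)|\le\gamma
 \qquad(t\in T).
\end{equation}
Coordinates of size about $2^j$ will matter only when they fall in $D_j(t)$.

\begin{lemma}\label{lem:localization}
Every family has a localization of cost $\gamma\lesssim S_G(\cA)$.
\end{lemma}
\begin{proof}
Let $d(s,t)=\|a_s-a_t\|_2$. Talagrand's majorizing-measure theorem \cite[Chapter~2]{book} provides sets $T_n$ as above with $\max_t\sum_n2^{n/2}d(t,T_n)\lesssim S_G(\cA)$. Let $n_j(t)$ be the least $n$ with $d(t,T_n)\le2^{j+n/2}$, and let $\pi_jt$ be a nearest point of $T_{n_j(t)}$. Let $j_*$ be the least $j\ge0$ with $2^j\ge\max_td(t,T_0)$.

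We have $\sum_{j<j_*}2^j\le2\max_td(t,T_0)$. If $n_j(t)=n\ge1$, then $2^j<2^{-(n-1)/2}d(t,T_{n-1})$. Summing geometric series gives
\[
 \sum_{j:\,n_j(t)=n}2^{j+n}\le4\cdot2^{(n-1)/2}d(t,T_{n-1}),
 \qquad
 \sum_{j:\,n_j(t)=n}2^{-j}|D_j(t)|\le2\cdot2^{n/2}d(t,T_n),
\]
for $n\ge1$ and $n\ge0$ respectively. Now sum over $n$.
\end{proof}

\subsection{Removing the chain}

The next lemma is a version for sets of the decomposition argument in \cite{BM,book}. Its second half uses the Gin\'e--Zinn symmetrization.

\begin{lemma}\label{lem:chain}
Fix a localization of cost $\gamma$. Let $X=\sum_{j\ge0}\xi_j$, where the $\xi_j$ are centered, $\sum_j\E|\xi_j|<\infty$, and, for some $K\ge1$,
\begin{equation}\label{eq:mgf}
 \log\E\exp\Bigl(\pm2^{-j}\sum_{l\le j}\xi_l\Bigr)\le K4^{-j}\qquad(j\ge0).
\end{equation}
Take independent copies $(\xi_{ij})_{j\ge0}$ of this sequence, indexed by $i\in I$, and put
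\[
 P=\E\max_t\sum_j\sum_{i\in D_j(t)}|\xi_{ij}|.
\]
Then $S_X(\cA)\le P+6K\gamma$. If, in addition, the $\xi_j$ are independent and symmetric, only finitely many are nonzero, and $\E|\xi_j|\le K2^{-j}$, then $P\le2S_X(\cA)+13K\gamma$.
\end{lemma}
\begin{proof}
Let $X^{(j)}=(\sum_{l\le j}\xi_{il})_{i\in I}$. By telescoping, $\langle X,a_t-a_{t_0}\rangle=R_t+R_t'$, where
\[
 R_t=\sum_j\langle\xi_{\cdot j},a_t-a_{\pi_jt}\rangle,
 \qquad
 R_t'=\sum_{j<j_*}\langle X^{(j)},a_{\pi_jt}-a_{\pi_{j+1}t}\rangle.
\]
Put
\[
 V_j=\max_{n\ge0}\max_{s,s'\in T_n}
 \bigl(2^{-j}\langle X^{(j)},a_s-a_{s'}\rangle-K4^{-j}|A_s\sd A_{s'}|-2^{n+1}\bigr)_+.
\]
Since $x_+\le e^x$, condition \eqref{eq:mgf} gives $\E V_j\le\sum_{n\ge0}(2/e)^{2^{n+1}}\le1$. Both $\pi_jt$ and $\pi_{j+1}t$ belong to $T_{n_j(t)}$, so
\[
 |R_t'|\le\sum_{j<j_*}\Bigl(2^jV_j+2^{j+n_j(t)+1}+K2^{-j}\bigl(|D_j(t)|+|D_{j+1}(t)|\bigr)\Bigr).
\]
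Thus $\E\max_t|R_t'|\le6K\gamma$. As $\E\max_tR_t\le P$, the first assertion follows.

For the second, center the summands of $P$ and symmetrize:
\[
 P\le K\gamma+2\,\E\max_t\sum_{i,j}\eps_{ij}\bigl|\xi_{ij}(a_t-a_{\pi_jt})_i\bigr|.
\]
The one-sided contraction inequality for Bernoulli processes \cite[proof of Theorem~4.12]{ledoux} removes the absolute values. The last expectation is therefore at most $\E\max_tR_t\le S_X(\cA)+6K\gamma$.
\end{proof}

Let $\rho_q(n)=(1-q)q^n$ be the geometric law on $\N$ with ratio $q$. For a vector $w$ and a set $D$, write $w(D)=\sum_{i\in D}w_i$.

\begin{lemma}\label{lem:geometric}
Let $Z$ have log-convex tails and finite variance. For $j$ in a finite subset of $\N$, let $q_j=\delta_jF_Z(2^j)$, where $\delta_j>0$ and $\sum_j\delta_j\le1/6$. Let $W_j=(W_{ij})_{i\in I}$, with all entries independent and $W_{ij}\sim\rho_{q_j}$. For a localization of cost $\gamma$,
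\[
 \E\max_t\sum_j2^jW_j(D_j(t))\lesssim S_Z(\cA)+(1+\E Z^2)\gamma.
\]
\end{lemma}
\begin{proof}
Take $\xi_{ij}=\eps_{ij}2^jW_{ij}$, with independent signs. We have $q_j\le1/6$ and $\sum_j4^jq_j\le\E Z^2$. Also $\E\cosh(\theta W_{ij})-1\lesssim\theta^2q_j$ for $|\theta|\le1$. Hence both parts of Lemma~\ref{lem:chain} apply with $K\lesssim1+\E Z^2$.

Concavity makes $-\log F_Z$ subadditive, so $\prod_jF_Z(2^j)^{n_j}\le F_Z(\sum_j2^jn_j)$. Summing over nonzero sequences $(n_j)$ with $\sum_j2^jn_j>u$ gives
\[
 \Pp\Bigl(\sum_j2^jW_{ij}>u\Bigr)\le F_Z(u)\Bigl(\prod_j(1-\delta_j)^{-1}-1\Bigr)\le F_Z(u).
\]
Therefore $S_X\le S_Z$ by \eqref{eq:contraction}.
\end{proof}

\subsection{A sequential coupling}

We use the coordinate-by-coordinate coupling of Marton \cite{marton}. Part (a) below is an entropy form of the link between counting and random weights found by Barvinok and Samorodnitsky \cite{BS}. The letter $H$ denotes Shannon entropy, and $\KL$ denotes relative entropy.

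\begin{lemma}\label{lem:coupling}
Let $\eta_1,\dots,\eta_n$ be $\N$-valued random variables, and let $\nu_i$ be the conditional law of $\eta_i$ given $\eta_1,\dots,\eta_{i-1}$. On an extension of the probability space, there are independent mean-one exponentials $E_1,\dots,E_n$ with the following properties.
\begin{enumerate}
\item[(a)] If $\eta_i\in\{0,1\}$, then $\E\,\eta_iE_i\ge H(\eta_i\mid\eta_1,\dots,\eta_{i-1})$.
\item[(b)] If $p,\theta>0$ and $q=pe^\theta<1$, then $\widetilde\eta_i=\lfloor E_i/\log(1/q)\rfloor$ has law $\rho_q$, and
$\E(\eta_i-\widetilde\eta_i)_+\le\theta^{-1}\E\KL(\nu_i\Vert\rho_p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
With fresh independent uniform variables $U_i$, set $e^{-E_i}=\nu_i((\eta_i,\infty))+U_i\nu_i(\{\eta_i\})$. Conditionally on $(\eta_l,U_l)_{l<i}$, this variable is uniform on $[0,1]$. The $E_i$ are therefore independent exponentials. Almost surely, $\eta_i\ge r$ if and only if $e^{-E_i}\le\nu_i([r,\infty))$. We now work conditionally on the past.

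For (a), put $x=\nu_i(\{1\})$. The conditional mean of $\eta_iE_i$ is $x\log(e/x)$. This dominates the binary entropy, because $-(1-x)\log(1-x)\le x$.

For (b), let $R=\{r\ge1:\nu_i([r,\infty))>q^r\}$ and $\phi(n)=|R\cap[1,n]|$. The conditional mean of $(\eta_i-\widetilde\eta_i)_+$ is
\[
 \sum_{r\ge1}\bigl(\nu_i([r,\infty))-q^r\bigr)_+=\int\phi\,d\nu_i-\sum_{r\in R}q^r.
\]
Telescoping gives $e^{\theta\phi(n)}-1\le\theta\sum_{r\in R,\,r\le n}e^{\theta r}$, and hence $\log\int e^{\theta\phi}d\rho_p\le\theta\sum_{r\in R}q^r$. Conclude with the entropy inequality $\theta\int\phi\,d\nu_i\le\KL(\nu_i\Vert\rho_p)+\log\int e^{\theta\phi}d\rho_p$.
\end{proof}

\section{Why ranks count the large coordinates}\label{sec:rank}

In this section, $T$ lists the $M$ distinct members of an orbit, each of size $m\ge1$. Let $\cP_k$ be the space of functions $t\mapsto f(a_t)$, where $f$ is a real polynomial of degree at most $k$.

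\subsection{The Hilbert function of an orbit}

Hilbert functions of subsets of the cube are a standard tool of the polynomial method; see, for instance, \cite{MR}. We need only elementary facts about them.

\begin{lemma}\label{lem:hilbert}
We have $r_k=\dim\cP_k$ and $\log r_k\le h(k)\le2\log r_k$. The sequence $(\ell_k)$ is nonincreasing, eventually zero, and has sum $\log M$. For every $T'\subset T$, the restriction of $\cP_k$ to $T'$ has dimension at least $r_k|T'|/M$.
\end{lemma}
\begin{proof}
The matrix defining $r_k$ is the Gram matrix of the tensors $a_t^{\otimes k}$. Its rank is the dimension of the space of homogeneous polynomials of degree $k$ restricted to the orbit. That space is $\cP_k$, because the coordinate sum is a nonzero constant on the orbit.

It follows that $r_k$ is nondecreasing and $r_{k+l}\le r_kr_l$. For $k\ge1$, the affine function $n\mapsto(1+n/k)\log r_k$ therefore majorizes $\log r_n$, and evaluating it at $k$ gives $h(k)\le2\log r_k$. The monomial $\prod_{i\in A_t}x_i$ is the indicator of $t$, so $r_k=M$ for $k\ge m$. Together with $h(0)=0$, this gives the assertions about $(\ell_k)$.

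Finally, choose $r_k$ points of $T$ whose evaluation functionals on $\cP_k$ are independent. Every translate of this set has the same property, and a uniformly random translate meets $T'$ in $r_k|T'|/M$ points on average.
\end{proof}

We now prove Theorem~\ref{thm:rank}. Both sides vanish if $M=1$, so assume $M\ge2$. Then $S_G\gtrsim1$. Constants in the rest of this section may depend on $\kappa$. Doubling gives $N(\kappa u)\ge2N(u)$, so $N$ grows at least like a positive power and $\E Y^2\lesssim1$. The Gaussian and exponential cases of \cite[Corollary~7.1]{stationary}, together with \eqref{eq:contraction}, give
\begin{equation}\label{eq:known}
 S_G(\cA)\asymp\int_0^\infty\cL_A(u^{-2})\,du,
 \qquad
 S_G(\cA)+\log M\lesssim S_Y(\cA).
\end{equation}
Fix a localization of cost $\gamma\lesssim S_G(\cA)$.

\subsection{The upper bound}

Apply Lemma~\ref{lem:chain} to $\xi_0=Y\one_{\{|Y|\le1\}}$ and $\xi_j=Y\one_{\{2^{j-1}<|Y|\le2^j\}}$, $j\ge1$. Condition \eqref{eq:mgf} holds with $K=1+\E Y^2$. Put $y_j=N(2^{j-1})$, and choose $j_0\ge2$, depending only on $\kappa$, so that
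\begin{equation}\label{eq:j0}
 2e4^je^{-y_j/2}\le2^{-j}\qquad(j\ge j_0).
\end{equation}
Let $B_j(t)=\{i\in D_j(t):\xi_{ij}\ne0\}$. Call $j$ \emph{active} for $t$ if
\[
 j\ge j_0,\qquad|B_j(t)|>4^{-j}|D_j(t)|,\qquad|B_j(t)|\ge2^{n_j(t)}.
\]
By \eqref{eq:cost}, the sum of $2^j|B_j(t)|$ over inactive levels is $\lesssim\gamma$. It remains to bound this sum over active levels.

\step{Counting configurations}
Fix a finitely supported sequence $(k_j)_{j\ge j_0}$ in $\N$, with sum $k$. Below, $j$ ranges over its support. Call a tuple $(B_j)$ of disjoint sets with $|B_j|=k_j$ \emph{feasible} if there are $t\in T$ and centers $s_j\in T_{\lfloor\log_2k_j\rfloor}$ with
\[
 B_j\subset A_t\sd A_{s_j},\qquad|A_t\sd A_{s_j}|\le4^jk_j.
\]
We claim that the number of feasible tuples is at most
\begin{equation}\label{eq:count}
 r_k\prod_j(2e4^j)^{k_j}.
\end{equation}
There are at most $\prod_j2^{k_j}$ choices of centers. Fix one. Form the zero-one matrix whose rows are the points $t$ satisfying the size constraints, whose columns are the tuples, and whose entries record the inclusions. Each column is the restriction of an element of $\cP_k$, so at most $r_k$ rows span the row space. Every nonzero column has a one in one of these rows. Each row contains at most $\prod_j\binom{4^jk_j}{k_j}\le\prod_j(e4^j)^{k_j}$ ones. This proves \eqref{eq:count}.

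\step{One bound for all configurations}
Say that a feasible tuple \emph{occurs} if $|Y_i|>2^{j-1}$ for all $j$ and all $i\in B_j$. This event has probability $\exp(-\sum_jk_jy_j)$. Let $V$ be the maximum of $\frac12\sum_jk_jy_j-\log r_k$ over all sequences $(k_j)$ and all occurring feasible tuples. The empty tuple is included, so $V\ge0$. By \eqref{eq:j0} and \eqref{eq:count},
\[
 \E e^V\le\sum_{(k_j)}\prod_j2^{-jk_j}\le\prod_{j\ge2}(1-2^{-j})^{-1}\le2.
\]

\step{Majorization}
Fix $t$. List the numbers $y_j$ for active $j$, each repeated $|B_j(t)|$ times, as $z_1\ge z_2\ge\cdots$. The sets $B_j(t)$ at the active levels above any given level form an occurring feasible tuple. Thus
\[
 z_1+\dots+z_k\le2h(k)+2V
\]
holds at $k=0$ and at the end of each block of equal values. It then holds throughout the list, since the left side is affine on each block and $h$ is concave. The weak majorization inequality for the increasing convex function $g$ gives
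\[
 \sum_{j\text{ active}}2^j|B_j(t)|=2\sum_kg(z_k)
 \le2g(2\ell_1+2V)+2\sum_{k\ge2}g(2\ell_k).
\]
The right side does not depend on $t$. By doubling, its expectation is $\lesssim1+\sum_kg(\ell_k)$. Lemma~\ref{lem:chain} and \eqref{eq:known} now give the upper bound in \eqref{eq:rank}.

\subsection{The lower bound}

Put $x_j=2N(2^j)$ and $q_j=e^{-x_j}=F_Y(2^j)^2$. Now choose $j_0$, depending only on $\kappa$, so that $\sum_{j\ge j_0}F_Y(2^j)\le1/6$. For $j\ge j_0$, define
\[
 k_j=|\{k\ge1:\ell_k\ge6x_j\}|,\qquad c_j=2^j/x_j,
\]
and set $c_{j_0-1}=0$. By concavity of $N$, the sequence $(c_j)$ is nondecreasing, and $c_j\le2^j$. We use only the finitely many levels with $k_j\ge1$. Let $\tau$ be uniform on $T$.

\step{Choosing sets with large entropy}
Fix $j$. Join $t\in T$ to the pair $(s,B)$ if $s=\pi_jt$, $B\subset D_j(t)$ and $|B|\le k_j$. For fixed $s$, the functions $t\mapsto\one\{B\subset A_t\sd A_s\}$ with $|B|\le k_j$ span $\cP_{k_j}$. Indeed, they are the multilinear monomials after the coordinates in $A_s$ have been flipped. By Lemma~\ref{lem:hilbert}, every $T'\subset\pi_j^{-1}(s)$ has at least $r_{k_j}|T'|/M$ neighbors. Different values of $s$ give disjoint neighborhoods, so this holds for every $T'\subset T$.

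The weighted form of Hall's theorem now lets us distribute the mass $1/M$ of each $t$ among its neighbors so that no pair receives more than $1/r_{k_j}$. We obtain a random set $B_j\subset D_j(\tau)$ with $|B_j|\le k_j$ and
\begin{equation}\label{eq:entropy}
 H(B_j)\ge\log r_{k_j}-H(\pi_j\tau).
\end{equation}
Take these sets conditionally independent given $\tau$.

To bound the loss in \eqref{eq:entropy}, let $w$ be the mixture of the uniform laws on the $T_n$ with weights $2^{-n-1}$. Then $H(\pi_j\tau)\le-\E\log w(\pi_j\tau)\le\E2^{n_j(\tau)+1}$. For $j\ge j_*$ the entropy is zero. Hence
\begin{equation}\label{eq:loss}
 \sum_j2^jH(\pi_j\tau)\le2\gamma.
\end{equation}

\step{Placing large values on these sets}
Apply Lemma~\ref{lem:coupling}(a) to the indicators $\one\{i\in B_j\}$, ordered by decreasing $j$. The variables $W_{ij}=\lfloor E_{ij}/x_j\rfloor$ are independent with laws $\rho_{q_j}$. By the chain rule for entropy,
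\[
 2^j\,\E W_j(B_j)\ge c_jH(B_j\mid B_{>j})-2^jk_j.
\]
Summation by parts, \eqref{eq:entropy} and \eqref{eq:loss} give
\begin{align*}
 \E\sum_j2^jW_j(B_j)
 &\ge\sum_j(c_j-c_{j-1})H(B_{\ge j})-\sum_j2^jk_j\\
 &\ge\frac12\sum_j(c_j-c_{j-1})h(k_j)-\sum_j2^jk_j-2\gamma.
\end{align*}
For $k\le k_{j_0}$, let $j(k)$ be the largest $j$ with $\ell_k\ge6x_j$. Then
\[
 \sum_j(c_j-c_{j-1})h(k_j)=\sum_{k\le k_{j_0}}\ell_kc_{j(k)}\ge6\sum_{k\le k_{j_0}}2^{j(k)},
 \qquad
 \sum_j2^jk_j\le2\sum_{k\le k_{j_0}}2^{j(k)}.
\]
Lemma~\ref{lem:geometric} therefore yields $\sum_{k\le k_{j_0}}2^{j(k)}\lesssim S_Y(\cA)$. Since $\ell_k<12N(2^{j(k)+1})$, doubling gives $g(\ell_k)\le\kappa^42^{j(k)+1}$.

For $k>k_{j_0}$, we have $\ell_k\lesssim1$, so $g(\ell_k)\lesssim\ell_k$ by convexity. These terms have sum $\lesssim\log M$. Together with \eqref{eq:known}, this proves \eqref{eq:rank}.

Finally, take $g(x)=x^{1/\alpha}$. We have $\ell_k\le h(k)/k$, while Hardy's inequality gives $\sum_k(h(k)/k)^{1/\alpha}\lesssim_\alpha\sum_k\ell_k^{1/\alpha}$. Since $h(k)\asymp\log r_k$, formula \eqref{eq:weibull} follows. \qed

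\section{Moving large coordinates by an orthogonal map}\label{sec:transfer}

The preceding proof loses constant factors in the argument of $g$. Such a loss is too large near the lognormal law. We therefore compare two families directly.

\subsection{A kernel that preserves geometric fields}

An orthogonal map does not preserve the law of independent heavy-tailed coordinates. It does induce a Markov kernel that preserves independent geometric coordinates. This is the transition kernel of boson sampling \cite{AA}, and the invariance is the familiar invariance of thermal states in linear optics. Inequality \eqref{eq:bunch} expresses the tendency of bosons to bunch. The proof uses only polynomials.

\begin{lemma}\label{lem:kernel}
Let $\Omega$ be finite, and let $U$ be an orthogonal map of $\R^\Omega$. There is a Markov kernel $\mathsf K$ on $\N^\Omega$ that preserves the total $n(\Omega)$ and every measure $\rho_p^{\otimes\Omega}$, and has the following property. If $v$ is a unit vector supported in $D'\subset\Omega$, and $B\subset\{i:n_i\ge1\}$ has $k$ elements, then
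\begin{equation}\label{eq:bunch}
 \sum_{n'}\mathsf K(n,n')\binom{n'(D')}k\ge k!\prod_{i\in B}(Uv)_i^2.
\end{equation}
\end{lemma}
\begin{proof}
Give the real polynomials on $\R^\Omega$ the inner product for which the monomials $e_n=\prod_iz_i^{n_i}/\sqrt{n_i!}$ are orthonormal. It equals $\E f(\zeta)\overline{f'(\zeta)}$ for a standard complex Gaussian vector $\zeta$. Thus $f\mapsto f\circ U$ is orthogonal on each space of homogeneous polynomials. Put
\[
 \mathsf K(n,n')=\langle e_n\circ U,e_{n'}\rangle^2.
\]
This kernel is doubly stochastic on each set $\{n:n(\Omega)=d\}$. It preserves $\rho_p^{\otimes\Omega}$, which is constant on these sets.

Let $f=e_n\circ U$. The identity $\partial_ie_{n'}=\sqrt{n_i'}\,e_{n'-\one_{\{i\}}}$ and the Cauchy--Schwarz inequality give
\[
 k!\sum_{n'}\mathsf K(n,n')\binom{n'(D')}k
 =\sum_{i_1,\dots,i_k\in D'}\|\partial_{i_1}\cdots\partial_{i_k}f\|^2
 \ge\|\partial_v^kf\|^2=\|\partial_{Uv}^ke_n\|^2.
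\]
The coefficient of $e_{n-\one_B}$ in $\partial_{Uv}^ke_n$ is $k!\prod_{i\in B}(Uv)_i\sqrt{n_i}$. Retaining only this coefficient proves \eqref{eq:bunch}.
\end{proof}

\subsection{Proof of the comparison}

We prove the positive assertion of Theorem~\ref{thm:compare}. Constants may depend on $\beta$ and the two laws.

\step{The orthogonal map}
Let $I,I'$ be the coordinate sets, taken disjoint. Since $O_\cA\preceq O_{\cA'}$, there is a linear contraction $L:\R^{I'}\to\R^I$ with $La_t'=a_t$ for all $t$. On $\Omega=I\sqcup I'$, use its orthogonal dilation
\[
 U=\begin{pmatrix}(1-LL^{\mathsf T})^{1/2}&L\\-L^{\mathsf T}&(1-L^{\mathsf T}L)^{1/2}\end{pmatrix}.
\]
Choose a localization for $\cA'$ of cost $\gamma\lesssim S_G(\cA')\lesssim S_Z(\cA')$, with sets $D_j'(t)$. As $L$ is a contraction, $|D_j(t)|\le|D_j'(t)|$. The same data therefore form a localization for $\cA$ of cost $\gamma$. Also $S_\eps(\cA)\lesssim S_G(\cA)\le S_G(\cA')$ by the Sudakov--Fernique inequality.

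\step{Replacing $Y$ by geometric fields}
Fix $\lambda\in(1,\beta/2)$ and put
\[
 b_j=\log(2e4^j),\qquad p_j=2^{1-\beta j}F_Z(2^j),\qquad q_j=p_je^{\lambda b_j}.
\]
The ratios $q_j/F_Z(2^j)$ decay geometrically. Choose $j_0$ so that their sum over $j\ge j_0$ is at most $1/6$, and so that $p_j\ge2F_Y(2^j)$ for $j\ge j_0$. It suffices to bound the supremum for $Y^J=Y\one_{\{|Y|\le2^{J+1}\}}$, uniformly in $J\ge j_0$. From now on $j_0\le j\le J$.

Let $W=(W_j)$ consist of independent fields $W_j\sim\rho_{p_j}^{\otimes\Omega}$, and put
$X_i=\sum_j\eps_{ij}2^j\one\{W_{ij}\ge1\}$.
By symmetry, $\Pp(|X_i|\ge2^j)\ge p_j/2$. Hence $F_{Y^J}\le F_{2X}$ on $[2^{j_0},\infty)$. Condition \eqref{eq:mgf} holds for $X$ with $K=1+\sum_j4^jp_j\lesssim1$.

Let $B_j(t)=\{i\in D_j(t):W_{ij}\ge1\}$, and let $\tau=\tau(W)$ maximize $\sum_j2^j|B_j(t)|$. Set $m_j=|D_j'(\tau)|$ and
\[
 k_j=\begin{cases}|B_j(\tau)|,&|B_j(\tau)|>4^{-j}m_j,\\0,&\text{otherwise.}\end{cases}
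\]
By \eqref{eq:contraction}, Lemma~\ref{lem:chain} and \eqref{eq:cost},
\begin{equation}\label{eq:target}
 S_{Y^J}(\cA)\lesssim S_Z(\cA')+\E\sum_j2^jk_j.
\end{equation}

\step{Tilting the kernel}
Given $W$, draw the fields $W_j'$ independently, with probabilities
\[
 \Pp(W_j'=n'\mid W)=\frac1{z_j}\,\mathsf K(W_j,n')\binom{n'(D_j'(\tau))}{k_j},
\]
where $z_j$ is the normalizing constant. If $k_j=0$, then $z_j=1$. Otherwise, apply \eqref{eq:bunch} with $B=B_j(\tau)$ and $v=(a_\tau'-a_{\pi_j\tau}')/\sqrt{m_j}$. The $I$-component of $Uv$ is $(a_\tau-a_{\pi_j\tau})/\sqrt{m_j}$, so
\[
 z_j\ge k_j!\,m_j^{-k_j}\ge\Bigl(\frac{k_j}{em_j}\Bigr)^{k_j}\ge(e4^j)^{-k_j}.
\]
Put $Q_j=W_j'(D_j'(\tau))$. Then $k_j\le Q_j\le W_j(\Omega)$. The logarithm of the tilting factor is at most
\[
 Q_j\log2+k_j\log(e4^j)\le b_jQ_j.
\]
Without the tilts, $(W_j')$ would have the law of $W$. Let $\mathcal K_j$ be the relative entropy of the law of $(W_l')_{l\ge j}$ with respect to the law of $(W_l)_{l\ge j}$, and put $\mathcal K_{J+1}=0$. Compare the tilted and untilted joint laws of $W$ and $(W_l')_{l\ge j}$, and then discard $W$. This gives
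\begin{equation}\label{eq:KL}
 \mathcal K_j\le\sum_{l\ge j}b_l\,\E Q_l.
\end{equation}

\step{Restoring independence}
Apply Lemma~\ref{lem:coupling}(b) to the entries of $(W_j')$, ordered by decreasing $j$, with $\theta=\lambda b_j$ at level $j$. We obtain independent fields $\widetilde W_j\sim\rho_{q_j}^{\otimes\Omega}$. The chain rule for relative entropy gives
\[
 \sum_{i\in\Omega}\E(W_{ij}'-\widetilde W_{ij})_+\le\frac{\mathcal K_j-\mathcal K_{j+1}}{\lambda b_j}.
\]
The sequence $c_j=2^j/b_j$ is nondecreasing. With $c_{j_0-1}=0$, summation by parts and \eqref{eq:KL} yield
\[
 \sum_jc_j(\mathcal K_j-\mathcal K_{j+1})=\sum_j(c_j-c_{j-1})\mathcal K_j\le\sum_j2^j\,\E Q_j.
\]
Consequently
\[
 \E\sum_j2^j\widetilde W_j(D_j'(\tau))
 \ge\Bigl(1-\frac1\lambda\Bigr)\sum_j2^j\,\E Q_j
 \ge\Bigl(1-\frac1\lambda\Bigr)\E\sum_j2^jk_j.
\]
The left side is $\lesssim S_Z(\cA')$ by Lemma~\ref{lem:geometric}. Substitute this in \eqref{eq:target} and let $J\to\infty$. \qed

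\begin{remark}[The origin of the exponent two]
A coordinate of size $u$ escapes Gaussian chaining only when it competes with at most $u^2$ ordinary coordinates. Moving it to the other family then costs a factor of order $u^2$ in probability. The next section shows that a loss of this order occurs.
\end{remark}

\section{The same overlaps with different sets}\label{sec:sharp}

\subsection{Planes and sunflowers}

We use the classical contrast between finite planes and sunflowers as equidistant families; compare \cite{deza}. Let $r$ be prime, let $n\ge1$, and put $T=\Z/n\Z\times\mathbb F_r^2$. For $t=(b,z)$, define
\[
 A_t=\{b\}\sqcup\bigl(\{t\}\times\{1,\dots,r\}\bigr),
 \qquad
 A_t'=\{b\}\times\{\text{affine lines of }\mathbb F_r^2\text{ through }z\}.
\]
Both families are orbits of the abelian group $T$. In both, each set has $r+1$ elements, two distinct sets with the same $b$ share one element, and all other pairs are disjoint. Thus $O_\cA=O_{\cA'}$. However, $\cA'$ uses only $nr(r+1)$ coordinates, whereas $\cA$ has $nr^3$ coordinates that each belong to a single set.

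For any family, and any set $I_0$ of coordinates that belong to some but not all of its members,
\begin{equation}\label{eq:onejump}
 S_Y\ge\tfrac12\,\E\max_{i\in I_0}|Y_i|.
\end{equation}
To see this, condition on the absolute values and choose two members that differ at a maximizing coordinate. The expected maximum of their sums is half the expected absolute difference, which is at least $\frac12\max_{i\in I_0}|Y_i|$.

\begin{proof}[Proof of the negative assertion in Theorem~\ref{thm:compare}]
Let $0<\beta<2$, $F_Z(u)=(1+u)^{-6}$ and $F_Y(u)=(1+u)^{-6-\beta}$. Take $n=r$. By \eqref{eq:onejump}, $S_Y(\cA)\gtrsim r^{4/(6+\beta)}$.

For $\cA'$, put $\bar Z=Z\one_{\{|Z|\le\sqrt r\}}$. Since $\E e^{\bar Z/\sqrt r}\le e^{\E Z^2/r}$ and there are $r^3$ sets, the exponential maximal inequality gives $S_{\bar Z}(\cA')\lesssim\sqrt r\log r$. The remaining part contributes at most $2r^3\E|Z-\bar Z|\lesssim\sqrt r$. As $4/(6+\beta)>1/2$, the ratio $S_Y(\cA)/S_Z(\cA')$ is unbounded.
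\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Assume (iii). Then $K\ge1$, and three applications give $F_Y(K^3u)\le u^{-3}F_Y(u)$ for large $u$. In particular, $Y$ has finite variance. Theorem~\ref{thm:compare}, applied to $Y/K^3$ and $Z=Y$, gives (i). Clearly (i) implies (ii).

Assume (ii), and allow constants to depend on $Y$. Define
\[
 \Phi(x)=\E g(x+E)=g(x)+e^x\,\E\bigl(|Y|-g(x)\bigr)_+.
\]
This is finite because $Y$ is integrable. Let $x$ be large and put $u=g(x)$. Integrability also gives $e^{-x}=F_Y(u)\le1/u$. For a prime $r\le\sqrt u$, take $n=\lceil e^x/r^2\rceil$, so that $e^x\le nr^2\le2e^x$.

\step{The planes}
Put $\theta=x/(2u)$. By concavity, $\theta y\le N(y)/2$ for $0\le y\le u$. Hence
\[
 \E e^{\theta\min\{|Y|,u\}}
 =1+\theta\int_0^ue^{\theta y}F_Y(y)\,dy
 \le1+\theta\int_0^u\sqrt{F_Y(y)}\,dy
 \le1+\theta\sqrt{u\,\E|Y|}.
\]
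The family $\cA'$ has at most $2e^x$ members and at most $3e^x$ coordinates. Writing $|Y|=\min\{|Y|,u\}+(|Y|-u)_+$, we obtain
\[
 S_Y(\cA')\le\frac{\log(2e^x)}\theta+(r+1)\sqrt{u\,\E|Y|}+3e^x\,\E(|Y|-u)_+\lesssim\Phi(x).
\]

\step{The sunflowers}
For $s\ge0$, the maximum of $nr^3\ge re^x$ independent exponentials exceeds $x+\log r+s$ with probability at least $1-\exp(-e^{-s})\ge e^{-s}/2$. By \eqref{eq:onejump}, $S_Y(\cA)\ge\frac14\Phi(x+\log r)$. Thus (ii) provides $C_1\ge1$ such that
\begin{equation}\label{eq:Phi}
 \Phi(x+\log r)\le C_1\Phi(x)
 \qquad\text{for large $x$ and all primes }r\le\sqrt{g(x)}.
\end{equation}

\step{Returning to the tail}
Fix a prime $r_0\ge2C_1$ and put $s_0=\log r_0$. For large $x$, splitting the expectation at $E=s_0$ gives
\[
 \Phi(x)\le g(x+s_0)+e^{-s_0}\Phi(x+s_0)\le g(x+s_0)+\tfrac12\Phi(x).
\]
Hence $\Phi(x)\le2g(x+s_0)$, and so $\Phi(x)\le C_1\Phi(x-s_0)\le2C_1g(x)$. Now \eqref{eq:Phi} gives $g(x+\log r)\le2C_1^2g(x)$. By Bertrand's postulate we may take $r\ge u^{1/3}$, and therefore
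\[
 N(2C_1^2u)\ge N(u)+\tfrac13\log u
\]
for all large $u$. Three iterations prove (iii).
\end{proof}

\section{Spectra, polynomial graphs, and the overlap profile}\label{sec:examples}

Suppose that $\cA$ is the orbit of a nonempty set $A$ under a finite abelian group $\Gamma$. The function $\varphi(\sigma)=|A\cap\sigma A|$ is positive definite. Let $\Lambda$ be the support of its Fourier transform, and write the dual group additively. The Fourier coefficients are nonnegative, so the transform of $\varphi^k$ has support exactly $k\Lambda=\Lambda+\dots+\Lambda$. Diagonalizing the convolution matrix gives
\begin{equation}\label{eq:sumset}
 r_k=|k\Lambda|.
\end{equation}
The second term of the rank formula thus measures the additive growth of the spectrum.

\begin{example}[Approximate overlaps are not enough]\label{ex:graphs}
Let $Y$ be symmetric Weibull with $0<\alpha<1$. Let $q$ be prime and $1\le d\le q/2$. The graphs in $\mathbb F_q^2$ of the polynomials of degree less than $d$ form an orbit of the additive group of these polynomials. Here $\Lambda$ consists of the characters $f\mapsto\exp(2\pi i\,cf(x)/q)$ with $c,x\in\mathbb F_q$. There are at most $q^2$ of them, and any $d$ distinct evaluations are linearly independent. Hence \eqref{eq:sumset} gives $\log r_k\asymp\min\{k,d\}\log q$.

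For $q^d$ disjoint sets of size $q$, we have instead $r_k=q^d$ for all $k\ge1$. Both orbits are uniformly separated, so their Gaussian terms have order $\sqrt{qd\log q}$ by \cite[Section~7.1]{stationary}. Formula \eqref{eq:weibull} gives the following orders, with constants depending on $\alpha$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Orbit of $q^d$ sets of size $q$} & \textbf{Order of $S_Y$}\\
\midrule
Graphs of polynomials & $\sqrt{qd\log q}+d(\log q)^{1/\alpha}$\\
Disjoint sets & $\sqrt{qd\log q}+(d\log q)^{1/\alpha}$\\
\bottomrule
\end{tabular}
\end{center}
Take $d=\lfloor q/\log q\rfloor$. All nonzero distances in both families lie between $2(q-d+1)$ and $2q$, so they agree up to a factor $1+o(1)$. Yet the ratio of the suprema has order $(q/\log q)^{1/\alpha-1}$. The matrix inequality in Theorem~\ref{thm:threshold}(i) therefore cannot be replaced by an inequality between distances.
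\end{example}

\begin{example}[The profile is not enough at the threshold]
Let $n\ge3$. Compare the edges of the complete bipartite graph $K_{n,(n-1)^2}$ with the edges of $n-1$ disjoint stars, each having $n(n-1)$ leaves. Both are orbits of $n(n-1)^2$ two-element sets, and each edge meets exactly $n(n-1)-1$ others. Their overlap profiles are identical.

By \eqref{eq:onejump} and the trivial upper bound, each supremum is comparable to the expected maximum of $|Y_i|$ over the vertices. The vertex counts have orders $n^2$ and $n^3$. For $Y=\eps e^G$, the two suprema are therefore
\[
 \exp\bigl((1+o(1))\sqrt{4\log n}\bigr)
 \qquad\text{and}\qquad
 \exp\bigl((1+o(1))\sqrt{6\log n}\bigr).
\]
For lognormal coordinates, the overlap matrix determines the order of the supremum, while the distribution of its entries does not.
\end{example}

\end{document}
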